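# The Cost of Implementing the Sparse Vector Technique via Selection APIs

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi et al. recently proposed the Sparse Vector Technique (SVT) for additive queries as a federated primitive, and showed that it implements private selection with essentially no loss in accuracy. We determine the loss in the opposite direction. For a batch of $K$ queries, the best implementation of SVT from selection calls multiplies the error by $\Theta(\log K/\log\log K)$ under basic composition, and by the square root of this factor under zCDP composition. These factors are worst case over the other parameters. The lower bound allows any number of adaptive calls, arbitrary additive scores, and Gaussian aggregation. It covers the exponential mechanism, report-noisy-max and permute-and-flip. The matching algorithm improves on binary search. With a constant number $r$ of rounds, the optimal factor under basic composition is $\Theta(K^{1/r})$. Thus, for additive queries, SVT is a strictly stronger primitive than selection.

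## 1 Introduction

The exponential mechanism [MT07] and the sparse vector technique [DNR+09] both examine many statistics of a dataset at a cost logarithmic in their number. The first finds a statistic that is nearly the largest. The second finds the first one to cross a threshold. For a trusted curator with a fixed list of statistics, the difference matters little, since a suitable score function turns the second task into the first.

A federated system cannot evaluate arbitrary score functions. It exposes a few audited primitives, which act on sums of bounded per-user values, and the analyst must build everything else from them. Asi, Feldman, Nelson, Nguyen, Talwar and Zhou [AFN+26] showed that Gaussian aggregation needs $\Omega(\sqrt d/\varepsilon)$ users to select among $d$ candidates. They proposed an SVT primitive, and used it to select with error $O(\log(d\log n/\beta)/\varepsilon)$ for $n$ users and failure probability $\beta$.

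One could instead expose selection itself, for which distributed protocols have been proposed and built [Ste20, DKN+24]. Asi et al. remark that it is unclear whether selection can implement SVT. In this work, we ask how much accuracy a system gives up by offering selection in place of SVT, and we answer up to a constant factor.

## 2 Our Contributions

In the batch SVT problem we are given $K$ additive queries with thresholds, and must approximately locate the first query above its threshold. The SVT primitive does this with error $O(\log(K/\beta)/\varepsilon)$. We say that an implementation has *overhead* $\Lambda=\Lambda(K)$ if its error is at most $\Lambda\log(K/\beta)/\varepsilon$ for all $n$, all $\varepsilon\in(0,1]$ and all $\beta\in(0,1/3]$. Throughout, we write
$$\Gamma=\frac{\log K}{\log\log K}.$$

**Theorem 2.1.** The optimal overhead of implementing batch SVT from a selection API is $\Theta(\Gamma)$ under basic composition and $\Theta(\sqrt\Gamma)$ under zCDP composition. Access to Gaussian aggregation changes neither bound.

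The lower bound lets the analyst choose a new selection rule and new additive scores in every call, with any number of candidates. Besides privacy, it uses one property of the rule: its output probabilities are the gradient of a convex function of the scores. Adding data-independent noise and reporting the maximum gives such a rule, even when the noise is correlated.

We also show that an implementation with small overhead must be highly sequential.

**Theorem 2.2.** Under basic composition, the optimal overhead with $r\le\log_2K$ rounds of parallel selection calls is between $\Omega(K^{1/r})$ and $O(rK^{1/r})$.

| | Selection, $r=O(1)$ rounds | Selection, basic composition | Selection, zCDP | SVT |
|---|---|---|---|---|
| **Overhead** | $\Theta(K^{1/r})$ | $\Theta(\Gamma)$ | $\Theta(\sqrt\Gamma)$ | $O(1)$ |

*Figure 1: Error for a batch of $K$ threshold queries, in units of $\log(K/\beta)/\varepsilon$.*

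**Range of parameters.** With $\beta=1/K$, the lower bounds of Theorem 2.1 hold at every $\varepsilon\le1/\Gamma$. A separation also holds at a small constant $\varepsilon$ when $\beta$ is exponentially small in $n$ (Section 6). For algorithms that submit only affine combinations of the given queries, as ours do, the lower bounds hold at every $\varepsilon$. We leave open the case of unrestricted scores with $\varepsilon$ and $\beta$ both constant.

**Techniques.** Our hard instance is a martingale of data distributions $P_0,P_1,\dots,P_m$, in which solving SVT on $P_k$ reveals $k$. The information a selection call gives about a stretch of the martingale is bounded by the expected growth of its convex potential over that stretch. The total growth is bounded, so a call narrows down $k$ by only a polylogarithmic factor. Moreover, a call makes almost no progress unless its budget is $\Omega(\log K/n)$.

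For the upper bound, one call to the exponential mechanism compares about $\sqrt{\log K}$ prefixes of the list, with a small bonus for shorter prefixes. The outcome either shrinks the search interval by that factor or lowers a bounded potential.

**Other related work.** Lyu, Su and Li [LSL17] recommend replacing SVT by the exponential mechanism when the queries are known in advance. They aim to find the largest answers, whereas our task depends on the order of the queries. Leeman and Manurangsi [LM25] implement selection from Gaussian queries that have low sensitivity but need not be additive.

The closest analogue of our separation that we know is Beigel's lower bound for computing the parity of the position of the leading one with a perceptron [Bei94]. Our nested intervals follow the pattern of round elimination [MNSW98]. Each block of our instance is a signed version of the sparse Boolean problem of [AFN+26]; see also [Sha14]. Bounding the Hessian of a potential by its gradient is an idea from online learning [ALT15]. The geometric allocation of budget in Section 5.2 follows [AFN+26].

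## 3 Preliminaries

Logarithms are natural unless a base is shown, and $K\ge16$. A dataset is $\mathbf x=(x_1,\dots,x_n)\in\mathcal X^n$. We write $g(\mathbf x)=\sum_ig(x_i)$, and $Pg$ for the expectation of $g$ under a distribution $P$.

**Definition 3.1 (Batch SVT [AFN+26]).** Given $f_1,\dots,f_K:\mathcal X\to[0,1]$ and thresholds $\tau_1,\dots,\tau_K$, let $v_j=f_j(\mathbf x)-\tau_j$. An output $o\in[K+1]$ is *$\alpha$-accurate* if $v_j\le\alpha$ for all $j<o$, and either $o=K+1$ or $v_o\ge-\alpha$. An algorithm is *$(\alpha,\beta)$-accurate* if on every input its output is $\alpha$-accurate with probability at least $1-\beta$.

AboveThreshold is $\varepsilon$-DP and achieves $\alpha=\frac8\varepsilon\log\frac{2K}\beta$ [DR14].

**Definition 3.2 (Selection rule).** A selection rule with parameter $\eta>0$ is a map $p$ from $\mathbb R^d$ to probability vectors on $[d]$ such that:

- **(P)** $p_j(s)\le e^{\eta\|s-s'\|_\infty}p_j(s')$ for all $s,s'$ and $j$;
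- **(G)** $p=\nabla\Psi$ for a differentiable convex function $\Psi:\mathbb R^d\to\mathbb R$.

The exponential mechanism with public offsets $o_j$ is the rule with $\Psi(s)=\frac2\eta\log\sum_je^{\eta(s_j+o_j)/2}$. For any integrable noise vector $Z$ with a density, reporting $\arg\max_j(s_j+Z_j)$ satisfies (G) with $\Psi(s)=\mathbb E\max_j(s_j+Z_j)$. It satisfies (P) when, for example, the noise is independent Laplace or exponential of scale $2/\eta$. The latter is permute-and-flip [MS20, DKS+21].

**Definition 3.3 (API and cost).** An algorithm accesses the data through two kinds of calls.

- A *selection call* specifies a rule $p$ with parameter $\eta$ and a function $g:\mathcal X\to[0,1]^d$. It returns a sample from $p(g(\mathbf x))$.
- An *aggregation call* specifies $\eta$ and a function $\phi$ into a Euclidean unit ball. It returns a sample from $\mathcal N(\phi(\mathbf x),(2/\eta)^2I)$.

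Calls and their parameters $\eta_t$ may be chosen adaptively. The number of calls is bounded, but the bound is arbitrary. For $q\in\{1,2\}$, the algorithm has *$q$-cost $\varepsilon$* if $\sum_t\eta_t^q\le\varepsilon^q$ for every sequence of answers.

The case $q=1$ is basic composition, and gives $\varepsilon$-DP when all calls are selection calls. The case $q=2$ is zCDP composition, since each call is $\eta^2/2$-zCDP [BS16]. A single SVT call with parameter $\varepsilon$ is charged $\varepsilon$ in both.

An algorithm is *linear* if every function it submits has the form $A(f_1(x),\dots,f_K(x))$, where $A$ is affine and maps $[0,1]^K$ into the permitted range.

Both additivity and (G) are needed for a lower bound. One run of the exponential mechanism on the non-additive scores $\min\{v_o,-\max_{j<o}v_j\}$, with $v_{K+1}=\infty$, has constant overhead. AboveThreshold itself satisfies (P).

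## 4 Lower Bounds for SVT via Selection

We state the lower bounds as bounds on the number of users needed for error $n/10$.

**Theorem 4.1.** There are absolute constants $c>0$ and $K_0$ such that the following holds for $K\ge K_0$, $\varepsilon\le c$, $\beta\le1/3$ and $n\ge16\log(20K)$. Let $\mathcal A$ be $(n/10,\beta)$-accurate for batch SVT with $K$ queries and $n$ users.

**(a)** If $\mathcal A$ has $q$-cost $\varepsilon$, then
$$n\ge c\min\left\{\frac{\Gamma^{1/q}\log K}{\varepsilon},\ \frac{\log(1/\beta)}{\varepsilon^2}\right\}.$$

**(b)** If $\mathcal A$ has $1$-cost $\varepsilon$ and consists of $r$ rounds of selection calls, then
$$n\ge c\min\left\{\frac{K^{1/r}\log(1/\beta)}{\varepsilon},\ \frac{\log(1/\beta)}{\varepsilon^2}\right\}.$$

If $\mathcal A$ is linear, both bounds hold without the second term of the minimum, for all $\varepsilon>0$ and $n\ge1$.

The proof starts from the fact that the output of a selection rule can change only as much as its potential curves. We prove this in Appendix A.

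**Lemma 4.2.** For a selection rule with parameter $\eta$ and all $s,s'\in\mathbb R^d$,
$$\mathrm{KL}\big(p(s)\,\|\,p(s')\big)\le\eta\big(\Psi(s')-\Psi(s)-\langle p(s),s'-s\rangle\big).$$

### 4.1 The Hard Instance

Fix positive integers $B,D,r$ with $4B^rD\le K$, and let $m=2B^r$. A record is a matrix $x\in\{\pm1\}^{m\times D}$, whose rows we call *blocks*.

For each block $b$, column $z$ and sign $\sigma$ there is a query $\mathbf 1[x_{b,z}=\sigma]$. We list the queries of block $m$ first and those of block $1$ last, and then append zero functions to reach $K$ queries. Every threshold is $7n/8$.

Draw $w_b=(z_b,\sigma_b)$ independently and uniformly from $[D]\times\{\pm1\}$, for $b\in[m]$. For $0\le a\le m$, let $P_a$ be the uniform distribution on records satisfying
$$x_{b,z_b}=\sigma_b\qquad\text{for all }b\le a.$$
Finally, draw $k$ uniformly from $[m]$, independently of $w$, and draw $\mathbf x\sim P_k^n$. The query $(k,z_k,\sigma_k)$ has sum $n$. Every earlier query has mean $1/2$ or $0$ under $P_k$.

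We first show that the distributions form a martingale, along which any fixed statistic barely moves.

**Lemma 4.3.** Let $a\le b$, and fix $w_1,\dots,w_a$ and a real function $g$. Over the remaining $w$'s,
$$\mathbb E[P_bg]=P_ag\qquad\text{and}\qquad\mathbb E\big[(P_bg-P_ag)^2\big]\le P_a(g^2)/D.$$

*Proof.* For a set $I$ of positions in blocks $a+1,\dots,b$, let $\hat g(I)=P_a\big(g\prod_{e\in I}x_e\big)$. These monomials are orthonormal under $P_a$, so $\sum_I\hat g(I)^2\le P_a(g^2)$. The density of $P_b$ with respect to $P_a$ is $\prod_{l=a+1}^b(1+\sigma_lx_{l,z_l})$. Therefore
$$P_bg-P_ag=\sum_{\emptyset\ne T\subseteq\{a+1,\dots,b\}}\hat g\big(\{(l,z_l):l\in T\}\big)\prod_{l\in T}\sigma_l .$$
Averaging over the signs shows that the terms have mean zero and are orthogonal. Each set $I$ arises from at most one $T$, and then with probability $D^{-|T|}\le1/D$. The claim follows. ∎

Next we bound how much the potential of a call grows, both along the martingale and from a distribution to a sample.

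**Lemma 4.4.** Fix $w_1,\dots,w_a$ and a selection call $(g,p)$ with parameter $\eta$. For $b\ge a$, let $\bar s_b=nP_bg$ and $\psi(b)=\mathbb E\,\Psi(\bar s_b)$. Then:

1. $\psi$ is nondecreasing, and $\psi(b)-\psi(a)\le n$.
2. $\psi(b)-\psi(a)\le(e^{\eta n}-1)\,n/\sqrt D$.
3. For every distribution $P$, we have $\mathbb E_{\mathbf x\sim P^n}\Psi(g(\mathbf x))-\Psi(nPg)\le\eta n$.

*Proof.* By Lemma 4.3, $(\bar s_b)$ is a martingale, so $\psi$ is nondecreasing by Jensen's inequality. Let $\Delta=\bar s_b-\bar s_a$, so that $\|\Delta\|_\infty\le n$. By convexity,
$$\Psi(\bar s_b)-\Psi(\bar s_a)\le\langle p(\bar s_b),\Delta\rangle\le n,$$
which proves the first claim.

Since $\mathbb E\Delta=0$, the same inequality gives
$$\psi(b)-\psi(a)\le\mathbb E\langle p(\bar s_b)-p(\bar s_a),\Delta\rangle\le(e^{\eta n}-1)\sum_jp_j(\bar s_a)\,\mathbb E|\Delta_j|,$$
where the last step uses (P). Lemma 4.3 gives $\mathbb E|\Delta_j|\le n/\sqrt D$, which proves the second claim.

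The third claim is the usual argument that privacy implies generalization [BNS+16]. By convexity, its left side is at most
$$\sum_i\mathbb E\big\langle p(g(\mathbf x)),\,g(x_i)-Pg\big\rangle.$$
Let $\mathbf x'$ be $\mathbf x$ with $x_i$ resampled. By independence and (P),
$$\mathbb E\langle p(g(\mathbf x)),Pg\rangle=\mathbb E\langle p(g(\mathbf x')),g(x_i)\rangle\ge e^{-\eta}\,\mathbb E\langle p(g(\mathbf x)),g(x_i)\rangle.$$
Thus each of the $n$ terms is at most $1-e^{-\eta}\le\eta$. ∎

### 4.2 An Ideal Experiment

Suppose that an algorithm marks some of its selection calls as belonging to *bursts*. A burst is a set of calls that are all specified before any of them is answered. We assume that there are at most $r$ bursts, and that every selection call outside a burst has $\eta n\le\kappa$, for some $\kappa\ge0$.

For $0\le i\le r$, define
$$L_i=2B^{r-i},\qquad a_i=L_i\left\lfloor\frac{k-1}{L_i}\right\rfloor,\qquad Y_i=(a_i,w_1,\dots,w_{a_i}).$$
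Then $a_0=0$, and $Y_i$ determines $Y_0,\dots,Y_{i-1}$. Given $Y_i$, the index $k$ is uniform on $\{a_i+1,\dots,a_i+L_i\}$, and the $w_b$ with $b>a_i$ are independent and uniform, independently of $k$.

In the *real* experiment, the algorithm runs on $\mathbf x$. The *ideal* experiment draws $(k,w,\mathbf x)$ in the same way but answers differently. If $i$ bursts have been submitted so far, counting the current one, it replaces $g(\mathbf x)$ by $nP_{a_i}g$ and $\phi(\mathbf x)$ by $nP_{a_i}\phi$. Each burst therefore gains access to one more digit of $k$.

Let $\mathsf{Real}$ and $\mathsf{Ideal}$ denote the joint laws of $(k,w,\mathbf x)$, the algorithm's coins and all answers. We show that they are close when the cost is small.

**Lemma 4.5.**
$$\mathrm{KL}(\mathsf{Ideal}\,\|\,\mathsf{Real})\le\mathbb E_{\mathsf{Ideal}}\left[n\sum_t\eta_t^2+\frac nB\sum_{t\text{ in a burst}}\eta_t+\frac{n^2e^\kappa}{\sqrt D}\sum_{\text{other }t}\eta_t^2\right].$$

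*Proof.* By the chain rule, the divergence is the expected sum, under $\mathsf{Ideal}$, of the divergences between the two answer distributions of each call.

Fix a history of coins and answers in which $i$ bursts have been answered. Under $\mathsf{Ideal}$, its likelihood depends on $(k,w,\mathbf x)$ only through $Y_i$. Hence, given this history and $Y_i$, the triple $(k,w,\mathbf x)$ has the same law as it has given $Y_i$ alone. We condition on the history and $Y_i$, which fixes the next call or burst. Define $\bar s_b$ and $\psi$ as in Lemma 4.4, with $a=a_i$.

Consider a selection call. It is answered using $P_{a_{i'}}$, where $i'=i+1$ if the call is in a burst and $i'=i$ otherwise. By Lemma 4.3, $\mathbb E[g(\mathbf x)\mid Y_{i'}]=\bar s_{a_{i'}}$. So when we apply Lemma 4.2 with $s=\bar s_{a_{i'}}$ and $s'=g(\mathbf x)$, the linear term has mean zero. The expected divergence of the call is therefore at most
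$$\eta\,\mathbb E\big[\Psi(g(\mathbf x))-\Psi(\bar s_{a_{i'}})\big]\le\eta^2n+\eta\,\mathbb E\big[\psi(k)-\psi(a_{i'})\big].\tag{1}$$
Here we used Lemma 4.4(3), and the independence of $k$ from the $w_b$ with $b>a_i$.

*Selection calls outside a burst.* By Lemma 4.4(2), the last term of (1) is at most
$$\eta n(e^{\eta n}-1)/\sqrt D\le\eta^2n^2e^\kappa/\sqrt D.$$

*Calls in a burst.* The point $a_{i+1}$ is uniform among the $B$ values $a_i+jL_{i+1}$ with $0\le j<B$, and $k\le a_{i+1}+L_{i+1}$. By Lemma 4.4(1) and telescoping,
$$\mathbb E[\psi(k)-\psi(a_{i+1})]\le\mathbb E[\psi(a_{i+1}+L_{i+1})-\psi(a_{i+1})]=\frac{\psi(a_i+L_i)-\psi(a_i)}B\le\frac nB.$$

*Aggregation calls.* The divergence is $\frac{\eta^2}8\|\phi(\mathbf x)-nP_{a_i}\phi\|_2^2$. The expectation of the squared norm is
$$\mathbb E\|\phi(\mathbf x)-nP_k\phi\|_2^2+n^2\,\mathbb E\|P_k\phi-P_{a_i}\phi\|_2^2\le n+\frac{n^2}D,$$
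by Lemma 4.3 applied to each coordinate.

Summing over the calls proves the lemma. ∎

On the other hand, an accurate algorithm tells the experiments apart.

**Lemma 4.6.** There is an absolute constant $c_1>0$ such that, if the algorithm is $(n/10,\beta)$-accurate with $\beta\le1/3$ and $n\ge16\log(20K)$, then
$$\mathrm{KL}(\mathsf{Ideal}\,\|\,\mathsf{Real})\ge c_1\min\{\log(1/\beta),n\}.$$

*Proof.* Let $F$ be the event that the output is not a query of block $k$. Under $\mathsf{Ideal}$, given $Y_r$, the output is independent of $k$, and $k$ is uniform on two values. Thus $\mathsf{Ideal}(F)\ge1/2$.

By Hoeffding's inequality, all queries before $(k,z_k,\sigma_k)$ have sum below $3n/4$, except with probability $Ke^{-n/8}\le e^{-n/16}/20$. In that case $(k,z_k,\sigma_k)$ is the only $(n/10)$-accurate output. Hence
$$\mathsf{Real}(F)\le\beta':=\beta+e^{-n/16}/20<0.4.$$
By data processing, the divergence is at least $\frac12\log\frac1{4\beta'(1-\beta')}$. Since $\beta'<0.4$, this is $\Omega(\log(1/\beta'))=\Omega(\min\{\log(1/\beta),n\})$. ∎

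### 4.3 Proof of Theorem 4.1

Let $c=\min\{1/88,c_1/16\}$. Note that $\sum_t\eta_t^2\le\varepsilon^2$ for either value of $q$.

**Part (a).** Suppose that $n$ is smaller than the claimed bound. Set
$$D=\lfloor\sqrt K/4\rfloor,\qquad B=\lceil\log^5K\rceil,\qquad r=\left\lfloor\frac{\log K}{2\log B}\right\rfloor,\qquad\kappa=\frac{\log K}8.$$
Then $4B^rD\le K$. For large $K$ we also have $r\ge\Gamma/11$, $\kappa\ge1$ and $e^\kappa/\sqrt D\le3K^{-1/8}$.

Make each selection call with $\eta n>\kappa$ a burst by itself. The number of bursts is at most
$$(\varepsilon n/\kappa)^q\le(8c)^q\,\Gamma\le r.$$
These calls satisfy $\eta n\le\eta^2n^2$. Since $\varepsilon n\le\log^2K$, Lemma 4.5 gives
$$\mathrm{KL}(\mathsf{Ideal}\,\|\,\mathsf{Real})\le\varepsilon^2n+(\varepsilon n)^2\left(\frac1B+3K^{-1/8}\right)\le\varepsilon^2n+o_K(1).$$
Our assumptions give $\varepsilon^2n\le c\min\{\log(1/\beta),n\}$, and this minimum is at least $1$. For large $K$ this contradicts Lemma 4.6.

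**Part (b).** Set $D=1$ and $B=\lfloor(K/4)^{1/r}\rfloor\ge K^{1/r}/8$, and make each round a burst. Lemmas 4.5 and 4.6 give
$$c_1\min\{\log(1/\beta),n\}\le\varepsilon^2n+\varepsilon n/B.$$
The right side is at most $2cn<c_1n$, so the minimum equals $\log(1/\beta)$. Therefore
$$n\ge\frac{c_1}2\log(1/\beta)\min\{B/\varepsilon,\ 1/\varepsilon^2\},$$
which implies the claim.

**Linear algorithms.** Identify each record with its vector of query values, and run the algorithm on the domain $[0,1]^K$ with the coordinate queries. Instead of sampling $\mathbf x$, give every user the mean of $P_k$.

Every submitted function $g$ is affine, so $g(\mathbf x)=nP_kg$ exactly. The term $n\sum_t\eta_t^2$ in Lemma 4.5 came only from sampling, and it disappears. Lemma 4.6 holds with $\beta'=\beta$ for every $n$, and gives the bound $c_1\log(1/\beta)$. The two calculations above now yield the first terms of the minima, with no condition on $\varepsilon$ or $n$. ∎

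## 5 SVT in the Selection Model

We first describe a simple search that uses few rounds, and then an algorithm with optimal overhead. Both are linear and use only the exponential mechanism with public offsets.

A call with parameter $2\lambda$ can choose among values $v_j$ and public constants, with probability proportional to $e^{\lambda\cdot\text{value}}$. A constant is represented by the zero function with an offset. The *regret* $\xi$ of a choice is the largest available value minus the chosen one. An option with regret $\xi$ has probability at most $e^{-\lambda\xi}$. So a choice among $N$ options satisfies
$$\mathbb E\,e^{\lambda\xi}\le N.\tag{2}$$

### 5.1 Multiway Search

**Theorem 5.1.** For $r\le\lceil\log_2K\rceil$, there is an $r$-round algorithm of $1$-cost $\varepsilon$ that is $(\alpha,\beta)$-accurate with $\alpha=O(rK^{1/r}\log(K/\beta)/\varepsilon)$.

*Proof.* Let $B=\lceil K^{1/r}\rceil$, and start with $I=[K]$ and $o=K+1$. In each round, split $I$ into at most $B$ consecutive pieces of size at most $\lceil|I|/B\rceil$. For every piece, choose among its values $v_j$ and the constant $0$, with parameter $\varepsilon/(rB)$.

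If all calls return the constant, stop. Otherwise let $o$ be the smallest returned index, and let $I$ be the part of its piece that precedes $o$. After $r$ rounds $I$ is empty. Output $o$.

By (2) and a union bound, with probability at least $1-\beta$ all regrets are at most
$$\alpha=\frac{2rB}\varepsilon\log\frac{(K+1)rB}\beta.$$
Then every returned index has $v_j\ge-\alpha$. Every $j<o$ lies in some piece whose call returned the constant, and so has $v_j\le\alpha$. ∎

Taking $r=\lceil\log_2K\rceil$ gives binary search, with overhead $O(\log K)$.

### 5.2 Improved Search

Call $o\in[K+1]$ *$M$-good* if $v_j\le M$ for all $j<o$, and either $o=K+1$ or $v_o\ge0$. An $\alpha$-good index is an $\alpha$-accurate output. Our main subroutine turns an $8u$-good index into a $4u$-good one.

For a given $\lambda$, define the soft maximum of a prefix by
$$\Phi(j)=\frac1\lambda\log\sum_{l\le j}e^{\lambda v_l}.$$
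It is nondecreasing in $j$, and
$$\max_{l\le j}v_l\le\Phi(j)\le\max_{l\le j}v_l+\frac{\log K}\lambda.\tag{3}$$

Although $\Phi(j)$ is not additive, we can offer $\Phi(j)+y$ as an option for any public $y$. We submit the $j$ candidates $v_1+y,\dots,v_j+y$, and record only which option the returned candidate belongs to. These candidates have total weight $e^{\lambda(\Phi(j)+y)}$. Thus (2) still holds, with $N$ counting options rather than candidates. This lets us compare prefixes much more finely than the error $\log K/\lambda$ of selecting an index.

Let $\mathrm{Test}(j)$ choose between $\Phi(j)$ and the constant $3u$. It returns High if it picks $\Phi(j)$, and Low otherwise. Set
$$B=\lceil\sqrt{\log K}\rceil,\qquad R=8B+\lceil\log_BK\rceil+1,\qquad G=R\log(4B)+\log(2K).$$
Note that $R=O(\Gamma)$ and $G=O(\log K)$.

> **Algorithm 1: Halve$(o,u,\beta)$**
>
> 1. Set $\lambda=(G+\log(1/\beta))/u$, $\ell=0$ and $h=o-1$. All calls have parameter $2\lambda$.
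> 2. If $h=0$ or $\mathrm{Test}(h)$ is Low, return $o$.
> 3. While $h-\ell\ge2$, for at most $R$ iterations:
>    - Let $j_b=\ell+\lceil b(h-\ell)/B\rceil$ for $b=0,\dots,B$.
>    - Choose $b\in[B]$, where option $b$ has value $\Phi(j_b)-bu/B$.
>    - If $\mathrm{Test}(j_b)$ is Low, set $h=j_b$ and leave the loop. *(exit)*
>    - Otherwise, if $b=1$ or $\mathrm{Test}(j_{b-1})$ is Low, set $(\ell,h)=(j_{b-1},j_b)$. *(shrink)*
>    - Otherwise, set $h=j_{b-1}$. *(drop)*
> 4. Choose among $v_1,\dots,v_h$ and return the chosen index.

A shrink divides the length of the interval by about $B$. A drop may barely shorten it, but the penalty $bu/B$ forces $\Phi(h)$ to fall, which cannot happen often.

**Lemma 5.2.** Algorithm 1 always makes at most $3R+2$ calls. If $o$ is $8u$-good, then with probability at least $1-\beta$ it returns a $4u$-good index.

*Proof.* The bound on the number of calls is immediate. Let call $t$ have $N_t$ options and regret $\xi_t$. On every execution, $\prod_tN_t\le2(4B)^RK=e^G$. Applying (2) to each call in turn gives
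$$\mathbb E\prod_t\frac{e^{\lambda\xi_t}}{N_t}\le1.$$
By Markov's inequality, with probability at least $1-\beta$,
$$\sum_t\xi_t\le u.\tag{4}$$
We assume (4) from now on. A High answer then implies $\Phi(j)\ge2u$, and a Low answer implies $\Phi(j)\le4u$. In particular, an index returned in step 2 is $4u$-good. We also have $\log K/\lambda\le u$.

On entering the loop, and after every shrink or drop, $h$ has tested High, and $\ell$ is zero or has tested Low. Initially $\Phi(h)\le9u$ by (3), and $h$ never increases.

We next bound the number of iterations. Consider a drop in which $b$ was chosen with regret $\xi$. Comparing options $b$ and $b-1$ gives
$$\Phi(j_{b-1})\le\Phi(j_b)-\frac uB+\xi\le\Phi(h)-\frac uB+\xi.$$
After $N$ drops we therefore have $2u\le9u-Nu/B+u$, so $N\le8B$. A shrink replaces $h-\ell$ by at most $\lceil(h-\ell)/B\rceil$, so there are at most $\lceil\log_BK\rceil$ shrinks. Together these are fewer than $R$ iterations. Hence the loop ends either by an exit or with $h-\ell\le1$.

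In both cases $v_j\le4u$ for every $j<h$. After an exit this follows from $\Phi(h)\le4u$. Otherwise every such $j$ is at most $\ell$, and $\ell$ has tested Low.

It remains to show that the returned index has a nonnegative value. After an exit, comparing option $b$ with option $B$ gives
$$\Phi(h)\ge\Phi(h_{\rm old})-u-\xi\ge2u-\xi-\xi',$$
where $\xi$ is the regret of choosing $b$ and $\xi'$ is that of the High test of $h_{\rm old}$. Without an exit, the High test of $h$ gives the same final bound, with $\xi=0$. If step 4 has regret $\xi''$, then by (3) and (4) the value it returns is at least
$$\Phi(h)-u-\xi''\ge u-(\xi+\xi'+\xi'')\ge0.\qquad∎$$

We now run the subroutine at decreasing scales. Its budget is inversely proportional to $u$, so the finest scale dominates the cost.

**Theorem 5.3.** For $q\in\{1,2\}$, $\varepsilon>0$ and $\beta\in(0,1)$, there is a linear algorithm of $q$-cost $\varepsilon$, using only selection calls, that is $(\alpha,\beta)$-accurate for every $n$, with
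$$\alpha=O\left(\Gamma^{1/q}\cdot\frac{\log(K/\beta)}\varepsilon\right).$$

*Proof.* Choose $S\ge0$ with $2^{S+1}\alpha\ge\max_j(n-\tau_j)$. Then $o=K+1$ is $2^{S+1}\alpha$-good. For $s=S,S-1,\dots,0$, replace $o$ by
$$\mathrm{Halve}\big(o,\ 2^s\alpha/4,\ 2^{-s-1}\beta\big).$$
By Lemma 5.2 and a union bound, the final index is $\alpha$-good with probability at least $1-\beta$. On every execution,
$$\sum_t\eta_t^q\le(3R+2)\sum_{s\ge0}\left(\frac{8\big(G+\log(2^{s+1}/\beta)\big)}{2^s\alpha}\right)^q=O\left(\Gamma\Big(\frac{\log(K/\beta)}\alpha\Big)^q\right).$$
This is at most $\varepsilon^q$ when the constant in $\alpha$ is large enough. ∎

## 6 Consequences

**Optimal overhead.** We now prove Theorems 2.1 and 2.2. Their upper bounds are Theorems 5.3 and 5.1.

For the lower bound in Theorem 2.1, take $K$ large, $\beta=1/K$ and any $\varepsilon\le\Gamma^{-1/q}$. The minimum in Theorem 4.1(a) is then its first term. Let $n$ be the largest integer below $c\,\Gamma^{1/q}\log K/\varepsilon$, which exceeds $16\log(20K)$. No algorithm of $q$-cost $\varepsilon$ achieves error $n/10$ on $n$ users, so the overhead is $\Omega(\Gamma^{1/q})$.

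For Theorem 2.2, apply Theorem 4.1(b) in the same way, with $\beta=1/K$ and $\varepsilon$ a sufficiently small constant multiple of $K^{-1/r}$. ∎

**Constant privacy budgets.** Fix any $\varepsilon<c/160$, and ask for error $n/10$ with failure probability $\beta=e^{-\varepsilon n/160}$. One SVT call achieves this whenever $n\ge160\log(2K)/\varepsilon$. For these $n$ and large $K$, Theorem 4.1(a) applies, and $c\log(1/\beta)/\varepsilon^2>n$. An algorithm of $1$-cost $\varepsilon$ in the selection model can therefore match this guarantee only if
$$n=\Omega\left(\frac{\log^2K}{\varepsilon\log\log K}\right).$$
At constant $\varepsilon$, this is a nearly quadratic gap in the number of users.

**Porting SVT algorithms.** Consider an algorithm that opens one SVT stream at a time, asks at most $K$ queries in each, and makes no other access to the data while a stream is open. Once its coins are fixed, the queries of a stream can be listed in advance, because every answer before the last is No. Each stream can then be replaced using Theorem 5.3. Any analysis that relies only on the accuracy of the streams carries over to the selection model, with the same pure-DP guarantee and with the error of each stream multiplied by $O(\Gamma)$.

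## References

- **[AFN+26]** H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- **[ALT15]** J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS 2015.
- **[Bei94]** R. Beigel. Perceptrons, PP, and the polynomial hierarchy. Computational Complexity, 1994.
- **[BNS+16]** R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
- **[BS16]** M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- **[DKN+24]** I. Damgård, H. Keller, B. Nelson, C. Orlandi, R. Pagh. Differentially private selection from secure distributed computing. WWW 2024; arXiv:2306.04564.
- **[DKS+21]** Z. Ding, D. Kifer, S. M. Saghaian N. E., T. Steinke, Y. Wang, Y. Xiao, D. Zhang. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. Preprint, 2021.
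- **[DNR+09]** C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- **[DR14]** C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- **[LM25]** E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.
- **[LSL17]** M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB, 2017.
- **[MNSW98]** P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.
- **[MS20]** R. McKenna, D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. NeurIPS 2020.
- **[MT07]** F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- **[Roc70]** R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
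- **[Sha14]** O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS 2014.
- **[Ste20]** T. Steinke. Multi-central differential privacy. arXiv:2009.05401, 2020.

## Appendix A: Proof of Lemma 4.2

We use the following fact [Roc70, Theorem 26.5]. If $\Psi:\mathbb R^d\to\mathbb R$ is differentiable and strictly convex, then $\nabla\Psi$ is a bijection onto an open convex set $U$. Its inverse is $\nabla\Psi^*$, where $\Psi^*$ is the convex conjugate.

First suppose that $\Psi$ is smooth with positive definite Hessian $H$, and that $p=\nabla\Psi$ is positive and satisfies (P). We do not assume here that $p$ sums to one. Differentiating (P) gives
$$\sum_l|H_{jl}(s)|\le\eta\,p_j(s)\qquad\text{for every }j.$$
Thus $\eta\,\mathrm{diag}(p(s))-H(s)$ is symmetric and diagonally dominant with nonnegative diagonal, and hence positive semidefinite. At the point $y=p(s)$, the inverse function theorem gives
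$$\nabla^2\Psi^*(y)=H(s)^{-1}\succeq\frac1\eta\,\mathrm{diag}(1/y_1,\dots,1/y_d).$$
It follows that $\eta\Psi^*(y)-\sum_jy_j\log y_j$ is convex on $U$. Comparing its value at $y=p(s)$ with its tangent at $y'=p(s')$, we obtain
$$\sum_j\Big(y_j\log\frac{y_j}{y_j'}-y_j+y_j'\Big)\le\eta\big(\Psi^*(y)-\Psi^*(y')-\langle s',y-y'\rangle\big).\tag{5}$$
Since $\Psi^*(y)=\langle y,s\rangle-\Psi(s)$, and likewise for $y'$, the right side equals
$$\eta\big(\Psi(s')-\Psi(s)-\langle p(s),s'-s\rangle\big).$$

Now take a general selection rule. Let $\Psi_\gamma$ be the convolution of $\Psi$ with a smooth probability density supported in the ball of radius $\gamma$, plus $\gamma\sum_je^{\eta s_j}$. Property (P) is preserved by translations and positive mixtures, and it holds for the gradient of the added term. So $\Psi_\gamma$ meets the assumptions above and satisfies (5).

As $\gamma\to0$, both $\Psi_\gamma$ and its gradient converge pointwise to those of $\Psi$. By (P), each $p_j$ is either positive everywhere or identically zero. A coordinate of the second kind contributes $O(\gamma)$ to the left side of (5). Since $p(s)$ and $p(s')$ both sum to one, that side converges to $\mathrm{KL}(p(s)\,\|\,p(s'))$, which proves the lemma. ∎
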